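\documentclass[aps,onecolumn,showpacs]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Aut}{\operatorname{Aut}}
\begin{document}

\title{Sample dependence of the hierarchical TAP free energy in a magnetic field:\\ Exact tree expansion and lower bounds on its truncations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how accurately the hierarchical extension of the theory of Thouless, Anderson, and Palmer (TAP) describes one sample of the Sherrington-Kirkpatrick model. The couplings are Gaussian, the uniform field is nonzero, and the temperature is positive. We prove that the hierarchical free energy, optimized over all hierarchies and then over the magnetizations, equals the exact free energy of $N$ spins up to a nonrandom constant and a root-mean-square error $o(\sqrt N)$. It thus reproduces the sample-to-sample fluctuation, which is of order $\sqrt N$. In the limit $N\to\infty$ we identify this fluctuation with a convergent sum of tree diagrams whose vertices are derivatives of the solution of the Parisi equation. We then prove two lower bounds. By a recent theorem of Lopatto on the Parisi measure, their hypotheses hold throughout the spin-glass phase. First, the best polynomial of degree $D$ in the couplings misses a fraction of the variance asymptotic to an explicit constant times $D^{-3/2}$. Second, for each $K$, trees with the vertices of a $K$-level hierarchy miss a positive fraction of the variance, uniformly in the parameters and in the order of the expansion.
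\end{abstract}
\pacs{64.60.Cn,75.50.Lk}
\maketitle

\section{Introduction}\label{sec:Intro}

The Parisi formula gives the limiting free energy per spin of the Sherrington-Kirkpatrick (SK) model \cite{Parisi,Talagrand}. It contains no information about an individual sample. The construction of Thouless, Anderson, and Palmer (TAP) \cite{TAP} was designed to supply this information by summing the thermal fluctuations at fixed couplings. The underlying diagrammatic expansion requires Plefka's convergence condition \cite{Plefka}, which the replica-symmetric solution violates below the de Almeida-Thouless (AT) line \cite{AT}.

Jani\v{s} \cite{Janis} proposed a continuation of the TAP theory beyond this condition. Using weakly coupled real replicas, he arrived at a free energy for one configuration of couplings. It contains the local magnetizations together with $K$ levels of homogeneous order parameters. The same functional, with $K$ unrestricted, was later obtained rigorously by Chen, Panchenko, and Subag \cite{CPS}, following work of Subag on spherical models \cite{Subag}. They proved that its optimal value equals the free energy up to $o(N)$.

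The free energy is self-averaging, so a constant independent of the couplings also achieves this accuracy. Whether the value of the functional follows the sample is decided at the scale of the fluctuations. Chen, Dey, and Panchenko \cite{CDP} proved that in a nonzero field these fluctuations are Gaussian and of order $\sqrt N$ at every temperature, and they computed the variance. Their theorem gives the law of the fluctuation, but not its value for given couplings.

Explicit expressions in the couplings are known in other regimes. At high temperature the fluctuation is a sum over cycles in zero field \cite{ALR}, and a sum over cycles and paths in a field that vanishes sufficiently fast with $N$ \cite{DeyWu}. In the spherical model it is expressed through the resolvent of the coupling matrix \cite{Baik}. Trees are also known to describe iterations of the TAP type \cite{MW,JP}. Sellke \cite{Sellke}, extending Bolthausen \cite{Bolthausen}, used such an iteration to construct approximate solutions of the generalized TAP equations. We know of no expression for the fluctuation in the Ising spin-glass phase.

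Here we derive one and determine how far it can be simplified. We assume Gaussian couplings, a nonzero uniform field, and a positive temperature. We first improve the accuracy of the hierarchical free energy from $o(N)$ to $o(\sqrt N)$, apart from a nonrandom constant. We then show that, as $N\to\infty$, the fluctuation is a sum of tree diagrams that converges on both sides of the AT line. The variances of the diagrams are governed by a branching process. Its mean number of offspring is the quantity in the stability condition, evaluated at the lowest level of the hierarchy.

Two lower bounds result. If the branching process is critical, the best polynomial of degree $D$ in the couplings leaves a fraction of order $D^{-3/2}$ of the variance unexplained. If the Parisi measure has infinite support, no finite hierarchy yields the correct vertices. Both hypotheses hold in the entire spin-glass phase by a recent preprint of Lopatto \cite{Lopatto}, which we use only for this purpose.

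The main input is Chen's theorem on disorder chaos \cite{Chen}. The relation between chaos and variance goes back to Chatterjee and Aspelmeier \cite{Chatterjee,Aspelmeier} and is the basis of Ref.~\cite{CDP}. The use of chaos bounds to control all nearly optimal states is familiar from Ref.~\cite{CHL}.

Section~\ref{sec:TAP} recalls the hierarchical functional and states the known results we need. Section~\ref{sec:Replicas} compares the functional with the exact free energy. The tree expansion and the lower bounds are the subject of Sec.~\ref{sec:Trees}, and Sec.~\ref{sec:Conclusions} discusses their scope. Two lemmas involving Ruelle cascades are proved in the appendices.

\section{Hierarchical TAP theory and known properties of the equilibrium state}\label{sec:TAP}

The couplings $J_{ij}=J_{ji}$, $i<j$, are independent centered Gaussian variables of variance $1/N$, and $J_{ii}=0$. We fix $\beta>0$ and $h>0$ throughout, with the factor $\beta$ absorbed in $h$. For $x,x'\in[-1,1]^N$ let
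\begin{equation}
H_0(x)=\beta\sum_{i<j}J_{ij}x_ix_j\,,\qquad H(x)=H_0(x)+h\sum_ix_i\,,\qquad R(x,x')=\frac1N\sum_ix_ix'_i\,.
\end{equation}
We study $L=\ln\sum_{S\in\{\pm1\}^N}e^{H(S)}$, which is $-\beta$ times the free energy. The Gibbs measure is denoted by $G_J$.

For a probability measure $\zeta$ on $[0,1]$ write $\zeta(s)=\zeta([0,s])$, and let $\Phi_\zeta$ solve the Parisi equation
\begin{equation}\label{eq:PDE}
\partial_s\Phi_\zeta=-\frac{\beta^2}2\left[\partial_x^2\Phi_\zeta+\zeta(s)(\partial_x\Phi_\zeta)^2\right],\qquad \Phi_\zeta(1,x)=\ln 2\cosh x\,.
\end{equation}
The following properties are standard \cite{AC1,AC2,JT}. The solution is even in $x$ and $\partial_x^2\Phi_\zeta>0$. Its $x$-derivatives of each positive order are bounded and depend continuously on $\zeta$ in the weak topology. The functional $\Phi_\zeta(0,h)-\frac{\beta^2}2\int_0^1s\zeta(s)\,ds$ has a unique minimizer $\zeta_*$, the Parisi measure. The smallest point $q$ of its support is positive. Let $dX_s=\beta^2\zeta_*(s)\partial_x\Phi_{\zeta_*}(s,X_s)ds+\beta\,dB_s$ with $X_0=h$ and $B$ a Brownian motion. The function $\Gamma(s)=\E[\partial_x\Phi_{\zeta_*}(s,X_s)^2]$ has the continuous derivative $\beta^2\E[\partial^2_x\Phi_{\zeta_*}(s,X_s)^2]$. On the support of $\zeta_*$ one has $\Gamma(s)=s$ and $\Gamma'(s)\le1$.

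Put $f=\partial_x\Phi_{\zeta_*}(q,\cdot)$ and $X=X_q$. Then $X$ is Gaussian with mean $h$ and variance $\beta^2q$, and
\begin{equation}\label{eq:lambda}
\E f(X)^2=q\,,\qquad \lambda\equiv\beta^2\,\E f'(X)^2\le1\,.
\end{equation}
If $\zeta_*$ is a point mass, then $f=\tanh$ and $\lambda\le1$ is the AT condition. By the spin-glass phase we mean the set of $(\beta,h)$ for which $\zeta_*$ is not a point mass. It contains every point below the AT line \cite{Toninelli}. Theorem~1.1 of Ref.~\cite{Lopatto} states that in this phase the support of $\zeta_*$ is a nondegenerate interval. Since $\Gamma(s)=s$ on that interval,
\begin{equation}\label{eq:SG}
\text{in the spin-glass phase $\zeta_*$ has infinite support and $\lambda=1$.}
\end{equation}

For magnetizations $M\in[-1,1]^N$ with $Q=R(M,M)$ and internal fields $x\in\mathbb R^N$ define
\begin{equation}\label{eq:F}
\mathcal F(M,x,\zeta)=H(M)+\sum_i\left[\Phi_\zeta(Q,x_i)-M_ix_i\right]-\frac{\beta^2N}2\int_Q^1s\zeta(s)\,ds\,.
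\end{equation}
This functional contains the $K$-level free energy $F_K$ of Ref.~\cite{Janis}. Take overlap susceptibilities $1-Q\ge\chi_1\ge\dots\ge\chi_{K+1}=0$ and multiplicities $1\ge\nu_1\ge\dots\ge\nu_K>0$. Let $\zeta(s)$ equal $0$ below $Q$, $\nu_l$ on $[Q+\chi_{l+1},Q+\chi_l)$, and $1$ from $Q+\chi_1$ on. This measure has at most $K+1$ atoms. Equation~\eqref{eq:PDE} is then solved by the nested Gaussian integrals of Ref.~\cite{Janis}. Summation by parts in $l$ gives $\mathcal F=-\beta F_K$, where $x_i=h+\beta\eta_i$ and $J_{ij}^2$ is replaced by $1/N$ in the Onsager term. We show below that this replacement is immaterial. We set
\begin{equation}\label{eq:LTAP}
\mathcal F(M)=\inf_{x,\zeta}\mathcal F(M,x,\zeta)\,,\qquad L_{TAP}=\max_{M\in[-1,1]^N}\mathcal F(M)\,.
\end{equation}
By continuity, the infimum is the same as that over all finite hierarchies. The maximum is attained because $\mathcal F(M)$ is upper semicontinuous.

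The first result we quote interprets $\mathcal F$ through real replicas. Let $B(M)$ be the set of $n$-tuples $(S^1,\dots,S^n)$ with $|R(S^a,M)-Q|<\delta_1$ for all $a$ and $|R(S^a,S^b)-Q|<\delta_2$ for $a\ne b$. Given $\eta>0$, take $\delta_1,\delta_2$ small enough and $n$ large enough. Then, with probability tending to one,
\begin{subequations}\label{eq:CPS}
\begin{gather}
\sup_M\Big|\frac1n\ln\sum_{B(M)}e^{\sum_a[H_0(S^a)-H_0(M)]}-\mathcal F(M)+H(M)\Big|\le\eta N\,,\\
L_{TAP}\ge L-\eta N\,.\label{eq:CPSb}
\end{gather}
\end{subequations}
These statements follow from Theorems~1 and~2 and Remark~8 of Ref.~\cite{CPS}. The diagonal couplings included there change $H_0$ by $O(\sqrt N)$ uniformly on the cube and do not affect $G_J$.

The second result concerns two samples. Let $J^t=tJ+\sqrt{1-t^2}J'$, where $J'$ is an independent copy of $J$. For $0\le s\le q$ let $\phi(s)=\E f(X)f(X')$, where $X,X'$ are jointly Gaussian copies of $X$ with covariance $\beta^2s$. For $0<t<1$ the equation
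\begin{equation}\label{eq:ut}
u_t=\phi(tu_t)
\end{equation}
has a unique solution in $[0,q]$. For each such $t$ and each $\epsilon>0$ there is a constant $C$ with
\begin{equation}\label{eq:chaos}
\E\,(G_J\otimes G_{J^t})\left\{|R(S,S')-u_t|\ge\epsilon\right\}\le Ce^{-N/C}\,.
\end{equation}
This is Theorem~1 of Ref.~\cite{Chen}, in the form of Eqs.~(9) and (30) of Ref.~\cite{CDP}.

\section{Real replicas and the free energy of one sample}\label{sec:Replicas}

For functions $A,A'$ of the couplings with square-integrable gradients, Gaussian integration by parts gives
\begin{equation}\label{eq:cov0}
\Cov[A(J),A'(J^t)]=\frac1N\int_0^t\sum_{i<j}\E\Big[\frac{\partial A}{\partial J_{ij}}(J)\,\frac{\partial A'}{\partial J_{ij}}(J^s)\Big]ds\,.
\end{equation}
We say that a Lipschitz function $A$ has the \emph{state} $\pi_J$, a probability measure on $[-1,1]^N$, if $\partial A/\partial J_{ij}=\beta\int x_ix_j\,d\pi_J(x)$ almost everywhere. Thus $L$ has the state $G_J$. If $A$ and $A'$ have states $\pi_J$ and $\pi'_J$, then Eq.~\eqref{eq:cov0} becomes
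\begin{equation}\label{eq:cov}
\Cov[A(J),A'(J^t)]=\frac{\beta^2N}2\int_0^t\E\int R(x,x')^2\,d\pi_J(x)\,d\pi'_{J^s}(x')\,ds+O(1)\,.
\end{equation}

\begin{lemma}\label{lem:rigid}
Let $A$ have the state $\pi_J$. Suppose that for every $t\in(0,1)$ the overlap converges in probability to $u_t$ under both $\E\,\pi_J\otimes\pi_{J^t}$ and $\E\,\pi_J\otimes G_{J^t}$. Then $\Var(A-L)=o(N)$.
\end{lemma}

\emph{Proof.} By Eqs.~\eqref{eq:chaos} and \eqref{eq:cov} and dominated convergence, each of $\Var A$, $\Cov(A,L)$, and $\Var L$ equals $\frac12\beta^2N\int_0^1u_t^2\,dt+o(N)$. \hfill$\Box$

\begin{theorem}\label{th:track}
For all $\beta,h>0$ we have $\Var(L-L_{TAP})=o(N)$.
\end{theorem}

\emph{Proof.} The function $L_{TAP}$ is a maximum of affine functions of $J$. Hence its state is the point mass at a measurably chosen maximizer $M$. Let $M'$ be the maximizer for $J^t$. We verify the hypothesis of Lemma~\ref{lem:rigid}. The statements below hold with probability tending to one.

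Fix $t,\epsilon\in(0,1)$, and call a pair $(S,S')$ bad if $|R(S,S')-u_t|\ge\epsilon$. By Eq.~\eqref{eq:chaos} and Markov's inequality, the bad pairs have Gibbs weight at most $e^{-cN}$, where $c=c(t,\epsilon)>0$.

Draw $n$ replicas $S^a$ from $G_J$ and $n$ replicas $S'^b$ from $G_{J^t}$. If at least $\epsilon n^2$ of the pairs $(S^a,S'^b)$ are bad, then one of the $n$ cyclic matchings $b=a+j\pmod n$ contains at least $\epsilon n$ bad pairs. The pairs in a matching are independent, so this event has weight at most $n2^ne^{-c\epsilon nN}$. Now let $B$ and $B'$ be any sets of $n$-tuples with
\begin{equation}\label{eq:heavy}
G_J^{\otimes n}(B)\ge e^{-c\epsilon nN/3}\,,\qquad G_{J^t}^{\otimes n}(B')\ge e^{-c\epsilon nN/3}\,.
\end{equation}
For large $N$ the set $B\times B'$ must contain an element with fewer than $\epsilon n^2$ bad pairs. Its barycenters $\bar S=n^{-1}\sum_aS^a$ and $\bar S'=n^{-1}\sum_bS'^b$ satisfy
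\begin{equation}\label{eq:bary}
|R(\bar S,\bar S')-u_t|\le3\epsilon\,.
\end{equation}

Choose $\eta\le\epsilon$ with $(2+h)\eta\le c\epsilon/3$. Then choose $n,\delta_1,\delta_2$ so that Eqs.~\eqref{eq:CPS} hold and $n^{-1}+2\delta_1+\delta_2\le\eta^2$. Expanding the square shows that $\|\bar S-M\|^2\le\eta^2N$ on $B(M)$. In particular, the field terms of $H(\bar S)$ and $H(M)$ differ by at most $h\eta N$. Equations~\eqref{eq:CPS} give
\begin{equation}
\frac1n\ln G_J^{\otimes n}(B(M))\ge\mathcal F(M)-L-(1+h)\eta N\ge-(2+h)\eta N\,.
\end{equation}
Thus $B(M)$ and $B(M')$ satisfy Eq.~\eqref{eq:heavy}, and Eq.~\eqref{eq:bary} yields $|R(M,M')-u_t|\le5\epsilon$.

Suppose next that the set $\{S':R(M,S')>u_t+4\epsilon\}$ has $G_{J^t}$-weight at least $\epsilon$. Take its $n$th Cartesian power for $B'$, and take $B=B(M)$. Then Eq.~\eqref{eq:bary} gives an element of $B'$ with $R(M,\bar S')\le u_t+4\epsilon$, which is impossible. The lower deviation is excluded in the same way. Since $\epsilon$ is arbitrary, Lemma~\ref{lem:rigid} applies. \hfill$\Box$

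\medskip
The theorem remains true if the squares $J_{ij}^2$ are kept in the Onsager term. This adds $\frac14\beta^2\sum_{ij}\Delta_{ij}(1-M_i^2)(1-M_j^2)$ to $\mathcal F$, where $\Delta_{ij}=J_{ij}^2-1/N$. Since $\E\operatorname{Tr}\Delta^4=O(1/N)$, the addition is $o(N)$ in probability, uniformly in $M$. The new maximizer therefore still obeys $\mathcal F(M)\ge L-\eta N$, which is all that the overlap estimates used. The derivative in $J_{ij}$ acquires a term bounded by $\beta^2|J_{ij}|$, which contributes only $O(\sqrt N)$ to Eq.~\eqref{eq:cov0}.

\section{Tree expansion and its truncations}\label{sec:Trees}

\subsection{Tree diagrams}

For a tree $T$ with $|T|\ge1$ edges and a real sequence $w=(w_d)_{d\ge1}$, put $w_T=\prod_{i\in T}w_{\deg i}$. Define
\begin{equation}\label{eq:Sigma}
\Sigma_D(w)=\sum_{T}w_T\prod_{ij\in T}\beta J_{ij}
=\beta w_1^2\sum_{i<j}J_{ij}+\beta^2w_1^2w_2\sum_i\sum_{j<k}J_{ij}J_{ik}+\dots\,,
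\end{equation}
where $T$ runs over all trees with vertices in $\{1,\dots,N\}$ and $1\le|T|\le D$. The vertices of a measure $\zeta$ are
\begin{equation}\label{eq:vertices}
v_d(\zeta)=\partial_x^d\Phi_\zeta(0,h)\,,\qquad v_d=v_d(\zeta_*)\,.
\end{equation}
If $\zeta$ vanishes below $Q$, then $v_d(\zeta)$ is the $d$th derivative of the single-site potential $\Phi_\zeta(Q,\cdot)$ in Eq.~\eqref{eq:F}, averaged over a Gaussian field of mean $h$ and variance $\beta^2Q$. In particular, $v_{d+1}=\E f^{(d)}(X)$. Both $v_1(\zeta)$ and $v_2(\zeta)$ are positive.

The Hermite expansion of $f$ gives $\phi(s)=\sum_{d\ge0}v_{d+1}^2(\beta^2s)^d/d!$. Since $\phi(q)=q$, the numbers
\begin{equation}\label{eq:offspring}
p_d=\frac{v_{d+1}^2(\beta^2q)^d}{q\,d!}\,,\qquad d\ge0\,,
\end{equation}
form a probability distribution. Its generating function $g(z)=\phi(qz)/q$ satisfies
\begin{equation}\label{eq:moments}
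g^{(k)}(1)=q^{k-1}\beta^{2k}\,\E f^{(k)}(X)^2\,.
\end{equation}
Thus the mean is $\lambda$ and all moments are finite. Let $\kappa_1,\kappa_2,\dots$ be independent with this distribution, and set
\begin{equation}\label{eq:sn}
s_n=\frac{\beta^2q^2}{n(n+1)}\,\Prob(\kappa_1+\dots+\kappa_{n+1}=n-1)\,,\qquad r_D=\sum_{n>D}s_n\,.
\end{equation}
Because $p_0,p_1>0$, we have $0<r_D\le\beta^2q^2/(D+1)$.

\begin{theorem}\label{th:trees}
For all $\beta,h>0$, every $D\ge1$, and every real sequence $w$,
\begin{equation}\label{eq:main}
\lim_{N\to\infty}\frac1N\Var[L-\Sigma_D(w)]=r_D+\sum_{[T]:\,1\le|T|\le D}\frac{\beta^{2|T|}}{|\Aut T|}\,(w_T-v_T)^2\,,
\end{equation}
where the sum is over isomorphism classes of trees. In particular,
\begin{equation}
\lim_{D\to\infty}\lim_{N\to\infty}\frac1N\,\E\left[L-\E L-\Sigma_D(v)\right]^2=0\,.
\end{equation}
The same statements hold for $L_{TAP}$.
\end{theorem}

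We compute the projection of $L$ on the tree monomials and then check that it exhausts the variance. The projection is given by the next lemma, which is proved in Appendix~\ref{app:A}. Write $\partial_T=\prod_{ij\in T}\partial/\partial J_{ij}$.

\begin{lemma}\label{lem:coeff}
For every fixed tree $T$ with at least one edge, $\E\,\partial_TL\to\beta^{|T|}v_T$.
\end{lemma}

\emph{Proof of Theorem~\ref{th:trees}.} The monomials $J_T=\prod_{ij\in T}J_{ij}$ are centered and orthogonal, with $\E J_T^2=N^{-|T|}$ and $\E[LJ_T]=N^{-|T|}\E\,\partial_TL$. Each isomorphism class has $(1+o(1))N^{|T|+1}/|\Aut T|$ representatives. With $a_T=\beta^{2|T|}/|\Aut T|$, Lemma~\ref{lem:coeff} and permutation symmetry give
\begin{equation}\label{eq:proj}
\frac1N\Var\Sigma_D(w)\to\sum_{[T]}a_Tw_T^2\,,\qquad \frac1N\Cov[L,\Sigma_D(w)]\to\sum_{[T]}a_Tw_Tv_T\,,
\end{equation}
where $1\le|T|\le D$ in both sums.

There are $(n-1)!/\prod_ik_i!$ trees on $n+1$ labeled vertices with degrees $k_i+1$. Therefore
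\begin{equation}\label{eq:Cayley}
\sum_{[T]:\,|T|=n}a_Tv_T^2=\frac{\beta^{2n}(n-1)!}{(n+1)!}\sum_{k_1+\dots+k_{n+1}=n-1}\ \prod_i\frac{v_{k_i+1}^2}{k_i!}=s_n\,.
\end{equation}

Let $y(t)$ be the generating function of the total size of a branching process with offspring law~\eqref{eq:offspring}. It obeys $y=tg(y)$ and $0\le y\le t$. Hence $qy/t$ solves Eq.~\eqref{eq:ut} and equals $u_t$. Lagrange inversion gives $[t^{m}]y^2=\frac2m[z^{m-2}]g(z)^m$, so that $\frac12\beta^2u_t^2=\sum_{n\ge1}ns_nt^{n-1}$. Equations~\eqref{eq:chaos} and \eqref{eq:cov} now yield
\begin{equation}\label{eq:spectrum}
\frac1N\Cov[L(J),L(J^t)]\to\frac{\beta^2}2\int_0^tu_s^2\,ds=\sum_{n\ge1}s_nt^n\,,\qquad0\le t\le1\,.
\end{equation}
At $t=1$ this says that $N^{-1}\Var L\to\sum_ns_n$. Expanding the variance in Eq.~\eqref{eq:main} and inserting Eqs.~\eqref{eq:proj} and \eqref{eq:Cayley} proves the claim for $L$. Theorem~\ref{th:track} transfers it to $L_{TAP}$. \hfill$\Box$

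\subsection{Asymptotic error at bounded degree}

The truncated tree sum cannot be improved, to leading order, by adding loops or repeated bonds or by choosing other coefficients.

\begin{theorem}\label{th:degree}
Let $\beta,h>0$ and fix $D$. Let $P$ range over all polynomials of degree at most $D$ in the couplings, with coefficients that may depend on $N$, $\beta$, and $h$. Then
\begin{equation}\label{eq:best}
\lim_{N\to\infty}\frac1N\inf_P\E(L-P)^2=r_D\,.
\end{equation}
If $\lambda<1$, then $r_D$ decays faster than every power of $D$. If $\lambda=1$, then
\begin{equation}\label{eq:32}
r_D\sim\frac{2}{3\sqrt{2\pi\,\E f''(X)^2}}\left(\frac qD\right)^{3/2},\qquad D\to\infty\,.
\end{equation}
\end{theorem}

By statement~\eqref{eq:SG}, Eq.~\eqref{eq:32} holds in the whole spin-glass phase.

\emph{Proof.} Let $L^{[n]}$ be the projection of $L$ on the Hermite polynomials of total degree $n$. The left side of Eq.~\eqref{eq:spectrum} equals $\sum_{n\ge1}t^n\|L^{[n]}\|_2^2/N$. Pointwise convergence of these power series with nonnegative coefficients implies convergence of each coefficient. Thus $\|L^{[n]}\|_2^2/N\to s_n$. The infimum in Eq.~\eqref{eq:best} is $\Var L-\sum_{n=1}^D\|L^{[n]}\|_2^2$, which proves the first claim.

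If $\lambda<1$, the event in Eq.~\eqref{eq:sn} requires a deviation of order $n$ from the mean. Markov's inequality for the $2k$th central moment bounds its probability by $O(n^{-k})$ for every $k$.

If $\lambda=1$, Eq.~\eqref{eq:moments} gives $\Var\kappa_1=q\beta^4\E f''(X)^2$. This is positive because $f$ is bounded and not constant. The law of $\kappa_1$ is aperiodic because $p_0,p_1>0$. By the local central limit theorem,
\begin{equation}
s_n\sim\frac{\beta^2q^2}{\sqrt{2\pi\Var\kappa_1}}\;n^{-5/2}\,.
\end{equation}
Summation over $n>D$ gives Eq.~\eqref{eq:32}. \hfill$\Box$

\subsection{Finite number of hierarchical levels}

We now truncate the hierarchy and use the vertices of a $K$-level theory in Eq.~\eqref{eq:Sigma}. Its parameters $Q,\chi_l,\nu_l$ need not solve the stationarity equations. They may be tuned to fit the fluctuation as well as possible. The obstruction is that the vertices determine the hierarchy.

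\begin{lemma}\label{lem:inject}
Let $\zeta,\zeta'$ be probability measures on $[0,1]$, and let $\zeta'$ have finite support. If $v_d(\zeta)=v_d(\zeta')$ for all $d\ge1$, then $\zeta=\zeta'$.
\end{lemma}

The proof is in Appendix~\ref{app:B}.

\begin{theorem}\label{th:levels}
Let $\beta,h>0$ and $K\ge0$. Suppose that the support of $\zeta_*$ has more than $K+1$ points. Then there is $c_K=c_K(\beta,h)>0$ such that
\begin{equation}
\lim_{N\to\infty}\frac1N\Var\left[L-\Sigma_D(v(\zeta))\right]\ge c_K
\end{equation}
for every $D$ and every measure $\zeta$ supported on at most $K+1$ points.
\end{theorem}

By statement~\eqref{eq:SG}, the hypothesis holds for every $K$ in the spin-glass phase.

\emph{Proof.} Let $w=v(\zeta)$, and suppose that $w_T=v_T$ for all trees. The single edge gives $w_1=v_1$, since both are positive. The star with $d$ leaves then gives $w_d=v_d$. Lemma~\ref{lem:inject} would force $\zeta=\zeta_*$, contrary to the hypothesis.

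Hence, for each $\zeta$, some term of the sum in Eq.~\eqref{eq:main} is positive once $D$ is large. The terms are continuous in $\zeta$, and the measures supported on at most $K+1$ points form a compact set. There are therefore $D_K$ and $c>0$ such that the sum is at least $c$ for all these measures and all $D\ge D_K$. For $D<D_K$ we have $r_D\ge r_{D_K}>0$. Take $c_K=\min(c,r_{D_K})$. \hfill$\Box$

\section{Summary and conclusions}\label{sec:Conclusions}

We examined three questions about the hierarchical TAP theory of the Gaussian SK model in a nonzero field: 1)~Does its optimal value follow the free energy of an individual sample? 2)~Does the sample dependence have a convergent diagrammatic expansion below the AT line? 3)~What is lost when that expansion is truncated?

The first two answers are affirmative at every positive temperature. The fluctuations of $L$ and $L_{TAP}$ agree to leading order, and both are given by trees with the vertices~\eqref{eq:vertices}. The sum $\Sigma_D(v)$ has $O(N^{D+1})$ terms. For any fixed $\epsilon>0$ and large $N$, the fluctuation can therefore be evaluated in polynomial time with root-mean-square error $\epsilon\sqrt N$, without locating a TAP state. The expansion also compares one sample at two points $(\beta,h)$ and $(\beta',h')$ with $h,h'>0$. By Theorem~\ref{th:trees} and the Cauchy-Schwarz inequality,
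\begin{equation}
\frac1N\Cov(L,L')\to\sum_{[T]}\frac{(\beta\beta')^{|T|}}{|\Aut T|}\,v_Tv'_T\,.
\end{equation}

The third answer is given by the lower bounds. Marginal stability makes the branching process critical. In the spin-glass phase, given statement~\eqref{eq:SG}, a degree of order $\epsilon^{-2/3}$ is thus necessary and sufficient to capture all but a fraction $\epsilon$ of the variance. A finite hierarchy leaves an error that no number of diagrams removes.

These results have limits. We have not estimated the nonrandom difference $\E L-\E L_{TAP}$ at the scale $\sqrt N$. The limit $N\to\infty$ is taken at fixed $D$, and the constant $c_K$ is not explicit. Theorem~\ref{th:levels} concerns the tree sum with $K$-level vertices, not the global optimum of $F_K$ over the magnetizations. Finally, the field is essential: at $h=0$ the variance of $L$ is $o(N)$ \cite{Chatterjee}, and the comparison would have to be made on a finer scale.

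\appendix

\section{Tree derivatives of the free energy}\label{app:A}

We use three standard facts on Ruelle cascades \cite{Ruelle,BS}. They can be found in Chap.~2 and Sec.~3.7 of Ref.~\cite{Panchenko}.

(a) There is a symmetric exchangeable array $(U_{ab})_{a\ne b}$ with values in $(0,1)$ such that $U_{bc}\ge\min(U_{ab},U_{ac})$ and
\begin{equation}\label{eq:GG}
\operatorname{Law}\left(U_{1,n+1}\,\middle|\,(U_{ab})_{a,b\le n}\right)=\frac1n\Big(\mathrm{Uniform}(0,1)+\sum_{b=2}^n\delta_{U_{1b}}\Big)\,.
\end{equation}
The \emph{cascade array} of $\zeta$ is $R_{ab}=\theta(U_{ab})$, $R_{aa}=1$, where $\theta(x)=\min\{s:\zeta(s)\ge x\}$. Its law is continuous in $\zeta$.

(b) Call $\zeta$ \emph{simple} if its support is a finite set $q_0<\dots<q_r=1$ with $r\ge1$. Simple measures are dense. Put $m_l=\zeta(q_l)$. The cascade array is then obtained by sampling leaves $\alpha\in\mathbb N^r$ of a tree with random weights $\omega_\alpha$. Two leaves whose last common ancestor has depth $l$ have overlap $q_l$. The edges below each node of depth $l<r$ carry the points of an independent Poisson process of intensity $m_lu^{-1-m_l}du$, and $\omega_\alpha$ is the normalized product along the path to $\alpha$. Let $Y^\alpha\in\mathbb R^k$ have independent centered Gaussian coordinates, each with covariance $\beta^2$ times the overlap. For Lipschitz $\varphi$,
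\begin{equation}\label{eq:recursion}
\E\ln\sum_\alpha\omega_\alpha e^{\varphi(x+Y^\alpha)}=\mathcal K_{0,q_0}\mathcal K_{m_0,q_1-q_0}\cdots\mathcal K_{m_{r-1},q_r-q_{r-1}}\varphi(x)\,.
\end{equation}
Here $\mathcal K_{m,s}\varphi(x)=m^{-1}\ln\E\,e^{m\varphi(x+\beta\sqrt s\,z)}$ with $z$ standard Gaussian in $\mathbb R^k$, and $\mathcal K_{0,s}$ is the plain average. For $\varphi=\ln2\cosh$ the result is $\Phi_\zeta(0,x)$.

(c) Consider a mixed model in the field $h$, with covariance $N\sum_{p\ge2}\gamma_p^2R^p$, where all $\gamma_p>0$ and $\sum_p2^p\gamma_p^2<\infty$. The overlap array of its Gibbs replicas converges in law to the cascade array of its Parisi measure. This remains true for $N$-dependent coefficients that increase to $\gamma_p$. Indeed, the limiting overlap moments and the Ghirlanda-Guerra identities, which determine the array, follow from the convergence of the free energy to the Parisi formula and the differentiability of that formula in each coefficient \cite{PanchenkoGG,PanchenkoParisi}.

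\medskip
\emph{Step 1: factorization in a cascade.} Let $T$ be a tree on $\{1,\dots,k\}$, and set
\begin{equation}
\varphi_T(x;y)=\ln\sum_{\sigma\in\{\pm1\}^k}\exp\Big(\sum_ix_i\sigma_i+\sum_{ij\in T}y_{ij}\sigma_i\sigma_j\Big)\,.
\end{equation}
For simple $\zeta$ let $\Psi^\zeta_T(x;y)$ be the quantity~\eqref{eq:recursion} with $\varphi=\varphi_T$. We claim that
\begin{equation}\label{eq:factor}
\Big(\prod_{ij\in T}\frac{\partial}{\partial y_{ij}}\Big)\Psi^\zeta_T(x;y)\Big|_{y=0}=\prod_{i\in T}\partial_x^{\deg i}\Phi_\zeta(0,x_i)\,.
\end{equation}
This is clear for a single vertex. Otherwise remove an edge $ij$, splitting $T$ into $T_1\ni i$ and $T_2\ni j$. At $y_{ij}=0$,
\begin{equation}\label{eq:split}
\varphi_T=\varphi_{T_1}+\varphi_{T_2}\,,\qquad\frac{\partial\varphi_T}{\partial y_{ij}}=\frac{\partial\varphi_{T_1}}{\partial x_i}\,\frac{\partial\varphi_{T_2}}{\partial x_j}\,.
\end{equation}
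Each operator $\mathcal K_{m,s}$ preserves this pair of relations. To see this, note that a first derivative of $\mathcal K_{m,s}\varphi$ is the Gaussian average of the same derivative of $\varphi$ with weight proportional to $e^{m\varphi}$. This weight factorizes over the two disjoint sets of coordinates. Hence Eq.~\eqref{eq:split} holds with $\Psi^\zeta$ in place of $\varphi$. Applying the remaining derivatives and using induction proves Eq.~\eqref{eq:factor}.

\medskip
\emph{Step 2: a small perturbation does not change the coefficients.} Let $V(S)$ be a centered Gaussian process, independent of $J$, with covariance $N\sum_{p\ge2}4^{-p}R^p$. For any sequence $\epsilon_N\to0$ put
\begin{equation}
\tilde L(J)=\E_V\ln\sum_Se^{H(S)+\epsilon_NV(S)}\,.
\end{equation}
Its state is the perturbed Gibbs measure, averaged over $V$. The perturbed measure is bounded by $e^{2\epsilon_N\max|V|}G_J$, and $\E\max|V|=O(N)$. The prefactor is thus $e^{o(N)}$ in probability. The exponential bound~\eqref{eq:chaos} verifies the hypothesis of Lemma~\ref{lem:rigid}, and so $\Var(\tilde L-L)=o(N)$.

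The function $\tilde L-L$ is invariant under permutations of the sites. Bessel's inequality, applied to all the monomials of shape $T$, gives
\begin{equation}
\Var(\tilde L-L)\ge(1+o(1))\frac{N}{|\Aut T|}\left[\E\,\partial_T(\tilde L-L)\right]^2 .
\end{equation}
It therefore suffices to prove Lemma~\ref{lem:coeff} for $\tilde L$, with one sequence $\epsilon_N\to0$ of our choice.

\medskip
\emph{Step 3: cavity computation.} Up to an irrelevant constant, the covariance of $H_0+\epsilon V$ is $N\xi_\epsilon(R)$, where $\xi_\epsilon(s)=\beta^2s^2/2+\epsilon^2\sum_{p\ge2}4^{-p}s^p$. Write $S=(\sigma,\rho)$, with $\sigma$ the first $k$ spins. Uniformly in the spins and in $\epsilon\le1$,
\begin{equation}
N\xi_\epsilon\Big(\frac{\sigma\cdot\sigma'+\rho\cdot\rho'}N\Big)=N\xi_\epsilon\Big(\frac{\rho\cdot\rho'}N\Big)+(\sigma\cdot\sigma')\,\xi'_\epsilon\Big(\frac{\rho\cdot\rho'}N\Big)+O(1/N)\,.
\end{equation}
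The first two terms on the right form the covariance of $H'(\rho)+\sum_{i\le k}\sigma_iY_i(\rho)$, with independent Gaussian processes $H',Y_1,\dots,Y_k$. Let $Z'$ and $\langle\cdot\rangle'$ be the partition function and Gibbs average of $H'(\rho)+h\sum_j\rho_j$. Gaussian interpolation gives
\begin{equation}\label{eq:psi}
\psi_N(y)\equiv\E\ln\sum_Se^{H(S)+\epsilon_NV(S)+\sum_{ij\in T}y_{ij}S_iS_j}-\E\ln Z'
=\E\ln\big\langle e^{\varphi_T(h\mathbf 1+Y(\rho);y)}\big\rangle'+O(1/N)\,.
\end{equation}

For fixed $\epsilon>0$, fact~(c) applies to $\langle\cdot\rangle'$, whose squared coefficients are those of $\xi_\epsilon$ multiplied by $(1-k/N)^{p-1}$. As $\epsilon\to0$, the Parisi measure of $\xi_\epsilon$ tends to $\zeta_*$, because the Parisi functionals converge uniformly and $\zeta_*$ is the unique minimizer. Choose $\epsilon_N\to0$ slowly enough. Then the covariance array of $Y_i$, evaluated on replicas from $\langle\cdot\rangle'$, converges in law to $\beta^2$ times the cascade array of $\zeta_*$.

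The last expectation in Eq.~\eqref{eq:psi} is a continuous functional of the law of this array. Indeed, $\varphi_T$ is Lipschitz and bounded below in $x$, and $Y$ has bounded variance. Replacing $\varphi_T$ by $\min(\varphi_T,C)$ therefore causes an error that is uniformly small for large $C$. The logarithm can then be approximated uniformly by a polynomial. Each resulting moment is the expectation of a bounded continuous function of finitely many entries of the array.

The same approximation applies to the left side of Eq.~\eqref{eq:recursion}. Consequently, for any simple measures $\zeta_N\to\zeta_*$,
\begin{equation}
\psi_N(y)-\Psi_T^{\zeta_N}(h\mathbf 1;y)\to0\qquad\text{for every }y\,.
\end{equation}
The $y$-derivatives of both functions are averaged cumulants of variables bounded by one. At each order they are bounded uniformly in $N$ and $y$. Hence the derivatives of the difference also tend to zero. Finally, Eq.~\eqref{eq:factor} gives
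\begin{equation}
\E\,\partial_T\tilde L=\beta^{|T|}\Big(\prod_{ij\in T}\frac{\partial}{\partial y_{ij}}\Big)\psi_N\Big|_{y=0}
=\beta^{|T|}\prod_{i\in T}v_{\deg i}(\zeta_N)+o(1)\to\beta^{|T|}v_T\,.
\end{equation}
This proves Lemma~\ref{lem:coeff}. \hfill$\Box$

\section{Reconstruction of the hierarchy from the vertices}\label{app:B}

We prove Lemma~\ref{lem:inject} in two steps. The vertices determine the numbers
\begin{equation}\label{eq:Lambda}
\Lambda_n(\zeta)=\E\exp\Big(4\beta^2\sum_{a<b\le n}\theta(U_{ab})\Big)\,,\qquad n\ge2\,,
\end{equation}
and these numbers distinguish a finitely supported measure from every other measure.

\medskip
\emph{Step 1.} Let $\zeta$ be simple, take $k=1$ in fact~(b), and put $W=\sum_\alpha\omega_\alpha e^{-Y^\alpha}/\sum_\alpha\omega_\alpha e^{Y^\alpha}$. Differentiating Eq.~\eqref{eq:recursion} gives
\begin{equation}\label{eq:W}
\partial_x\Phi_\zeta(0,x)=\E\,\frac{1-We^{-2x}}{1+We^{-2x}}\,.
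\end{equation}
The variable $W$ is the average of $e^{-2Y^\alpha}$ with weights proportional to $\omega_\alpha e^{Y^\alpha}$.

We use the invariance property of Bolthausen and Sznitman \cite{BS}. If the points $u$ of a Poisson process of intensity $mu^{-1-m}du$ carry independent centered Gaussian marks $z$ of variance $s$, then the process $(ue^z,z)$ has the law of $(cu,z+ms)$ for a constant $c$. Apply this at every node of the cascade, with the increments of $Y$ as marks. The constants cancel in the normalization, and the shifts add up to $b=\beta^2\int_0^1\zeta(s)\,ds$. Hence $W$ has the law of $e^{-2b}\sum_\alpha\omega_\alpha e^{-2Y^\alpha}$. A Gaussian integration gives
\begin{equation}\label{eq:Wn}
\E W^n=e^{2n(\beta^2-b)}\Lambda_n(\zeta)=(\E W)^n\,\Lambda_n(\zeta)\,.
\end{equation}

For a general $\zeta$, take simple approximants. Their moments obey $\E W^n\le e^{2\beta^2n^2}$, so a subsequence of the variables $W$ converges in law and in all moments. The limit is a nonnegative variable that satisfies Eqs.~\eqref{eq:W} and \eqref{eq:Wn}.

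The right side of Eq.~\eqref{eq:W} is analytic for $|\operatorname{Im}x|<\pi/4$, where the integrand is bounded by one. Its derivatives at $h$ are the vertices, which thus determine it on the real line. As $x\to\infty$, it equals
\begin{equation}
1+2\sum_{j=1}^{n-1}(-1)^j\,\E W^j\,e^{-2jx}+O(e^{-2nx})
\end{equation}
for every $n$. The vertices therefore determine all moments of $W$, and hence all $\Lambda_n$.

\medskip
\emph{Step 2.} Suppose that $\Lambda_n(\zeta)=\Lambda_n(\zeta')$ for all $n$, but $\zeta\ne\zeta'$. The quantile functions $\theta,\theta'$ are nondecreasing and left continuous on $(0,1]$, and $\theta'$ is a step function. Ultrametricity and Eq.~\eqref{eq:GG} give, for $0<x<1$,
\begin{equation}\label{eq:cluster}
\Prob(U_{ab}>x\text{ for all }a<b\le n)=\prod_{j=1}^{n-1}\Big(1-\frac xj\Big)\ge\frac{1-x}n\,.
\end{equation}
It follows that $n^{-2}\ln\Lambda_n(\zeta)\to2\beta^2\theta(1)$. Thus $\theta(1)=\theta'(1)\equiv\bar q$.

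Let $x_0=\sup\{x:\theta(x)\ne\theta'(x)\}>0$. The function $\theta'$ equals a constant $c$ on a left neighborhood of $x_0$. If $\theta(x_0)>c$, then $\theta>c$ just to the left of $x_0$. Otherwise, monotonicity and the definition of $x_0$ force $\theta<c$ just to the left of $x_0$. Call the larger function there $\theta_+$ and the smaller one $\theta_-$. For $x_1<x_2<x_0$ sufficiently close to $x_0$,
\begin{equation}
\gamma\equiv\theta_+(x_1)-\theta_-(x_2)>0\,,\qquad\theta_+\ge\theta_-\ \text{ on }(x_1,1]\,.
\end{equation}
Moreover, $\theta_+=\bar q$ on some interval $(x_3,1]$ with $x_2<x_3<1$. If $x_0<1$, this holds because both functions coincide with $\theta'$ near $1$. If $x_0=1$, the second alternative above applies and $\theta_+=\theta'$.

Take $n+1$ replicas and put
\begin{equation}
e_\pm=\exp\Big(4\beta^2\sum_{a<b\le n+1}[\theta_\pm(U_{ab})-\bar q]\Big)\,,\qquad\delta_n=e^{4\beta^2n[\theta_-(x_2)-\bar q]}\,.
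\end{equation}
By assumption, $\E e_+=\E e_-$. If all $U_{ab}>x_2$, then $e_+\ge e_-$. Otherwise the equivalence relation defined by $U_{ab}>x_2$ has at least two classes. At least $n$ pairs then have $U_{ab}\le x_2$, and so $e_-\le\delta_n$.

Let $A_n$ be the event that $U_{ab}>x_3$ for all $a<b\le n$ and $U_{1,n+1}\in(x_1,x_2]$. By Eqs.~\eqref{eq:GG} and \eqref{eq:cluster}, its probability is at least $(1-x_3)(x_2-x_1)/n^2$. On $A_n$, ultrametricity gives $U_{a,n+1}=U_{1,n+1}$ for all $a\le n$, so that $e_+\ge\delta_ne^{4\beta^2\gamma n}$. Combining these bounds,
\begin{equation}
\E e_+-\E e_-\ge\delta_n\left[\frac{(1-x_3)(x_2-x_1)}{n^2}\,e^{4\beta^2\gamma n}-1\right].
\end{equation}
The right side is positive for large $n$, a contradiction. This proves Lemma~\ref{lem:inject}. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{Parisi} G. Parisi, J. Phys. A \textbf{13}, L115 (1980).
\bibitem{Talagrand} M. Talagrand, Ann. Math. \textbf{163}, 221 (2006).
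\bibitem{TAP} D. J. Thouless, P. W. Anderson, and R. G. Palmer, Philos. Mag. \textbf{35}, 593 (1977).
\bibitem{Plefka} T. Plefka, J. Phys. A \textbf{15}, 1971 (1982).
\bibitem{AT} J. R. L. de Almeida and D. J. Thouless, J. Phys. A \textbf{11}, 983 (1978).
\bibitem{Janis} V. Jani\v{s}, \emph{Incompleteness of the Thouless, Anderson, and Palmer mean-field description of the spin-glass phase}, arXiv:cond-mat/0512399.
\bibitem{CPS} W.-K. Chen, D. Panchenko, and E. Subag, \emph{The generalized TAP free energy}, Commun. Pure Appl. Math. \textbf{76}, 1329 (2023). Numbering follows arXiv:1812.05066.
\bibitem{Subag} E. Subag, \emph{Free energy landscapes in spherical spin glasses}, arXiv:1804.10576.
\bibitem{CDP} W.-K. Chen, P. Dey, and D. Panchenko, \emph{Fluctuations of the free energy in the mixed $p$-spin models with external field}, Probab. Theory Relat. Fields \textbf{168}, 41 (2017). Numbering follows arXiv:1509.07071.
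\bibitem{ALR} M. Aizenman, J. L. Lebowitz, and D. Ruelle, Commun. Math. Phys. \textbf{112}, 3 (1987).
\bibitem{DeyWu} P. S. Dey and Q. Wu, \emph{Mean field spin glass models under weak external field}, arXiv:2112.11349.
\bibitem{Baik} J. Baik, E. Collins-Woodfin, P. Le Doussal, and H. Wu, \emph{Spherical spin glass model with external field}, arXiv:2010.06123.
\bibitem{MW} A. Montanari and A. S. Wein, \emph{Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation}, arXiv:2212.06996.
\bibitem{JP} C. Jones and L. Pesenti, \emph{Fourier analysis of iterative algorithms}, arXiv:2404.07881.
\bibitem{Sellke} M. Sellke, \emph{Optimizing mean field spin glasses with external field}, arXiv:2105.03506.
\bibitem{Bolthausen} E. Bolthausen, Commun. Math. Phys. \textbf{325}, 333 (2014).
\bibitem{Lopatto} P. Lopatto, \emph{Parisi measure of the Sherrington-Kirkpatrick model with external field}, arXiv:2610.00127.
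\bibitem{Chen} W.-K. Chen, \emph{Disorder chaos in the Sherrington-Kirkpatrick model with external field}, Ann. Probab. \textbf{41}, 3345 (2013).
\bibitem{Chatterjee} S. Chatterjee, \emph{Superconcentration and Related Topics} (Springer, 2014).
\bibitem{Aspelmeier} T. Aspelmeier, Phys. Rev. Lett. \textbf{100}, 117205 (2008).
\bibitem{CHL} W.-K. Chen, M. Handschy, and G. Lerman, Probab. Theory Relat. Fields \textbf{171}, 53 (2018).
\bibitem{AC1} A. Auffinger and W.-K. Chen, Probab. Theory Relat. Fields \textbf{161}, 817 (2015).
\bibitem{AC2} A. Auffinger and W.-K. Chen, Commun. Math. Phys. \textbf{335}, 1429 (2015).
\bibitem{JT} A. Jagannath and I. Tobasco, Probab. Theory Relat. Fields \textbf{167}, 615 (2017).
\bibitem{Toninelli} F. L. Toninelli, Europhys. Lett. \textbf{60}, 764 (2002).
\bibitem{Ruelle} D. Ruelle, Commun. Math. Phys. \textbf{108}, 225 (1987).
\bibitem{BS} E. Bolthausen and A.-S. Sznitman, Commun. Math. Phys. \textbf{197}, 247 (1998).
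\bibitem{Panchenko} D. Panchenko, \emph{The Sherrington-Kirkpatrick Model} (Springer, New York, 2013).
\bibitem{PanchenkoGG} D. Panchenko, C. R. Math. Acad. Sci. Paris \textbf{348}, 189 (2010).
\bibitem{PanchenkoParisi} D. Panchenko, Ann. Probab. \textbf{42}, 946 (2014).
\end{thebibliography}

\end{document}
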